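\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\Pe}{P_{\mathrm{e}}}
\newcommand{\Er}{E_{\mathrm{r}}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\Emmi}{E_{\mathrm{mmi}}}
\newcommand{\Eml}{E_{\mathrm{ml}}}
\newcommand{\poly}{\mathrm{poly}(n)}
\newcommand{\eps}{\epsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\app}[2]{\section*{Appendix #1}\setcounter{equation}{0}%
\renewcommand{\theequation}{#1.\arabic{equation}}\subsection*{#2}}

\begin{document}
\title{A Pareto Optimal Universal Decoder Dominating MMI for Typical Random Codes and Expurgated Codes over Positive DMCs}
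\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a universal decoder for fixed--composition random codes of any positive rate. Its metric is the empirical mutual information plus a correction term, defined by a single--letter recursion. On every discrete memoryless channel (DMC) with positive transition probabilities, its error exponent for the typical random code is at least that of the maximum mutual information (MMI) decoder. It is also Pareto optimal over these channels: any decoder with a larger exponent on one of them has a smaller exponent on another.

When both alphabets are binary and the composition is uniform, MMI already matches maximum likelihood (ML) decoding. For every other choice of alphabets and composition, and every sufficiently low rate, the new decoder is strictly better than MMI on an open set of channels. Thus the optimality of MMI asserted by Tamir and Merhav fails, even in comparison with other universal decoders. For binary alphabets, a non--uniform composition and low rates, there is an open set of channels on which the new decoder reaches the ML exponent and MMI does not. If $|\calY|\ge|\calX|^2+|\calX|+4$, then at every rate and for almost every channel, the new decoder beats MMI whenever any decoder that universally attains the random coding exponent does. All of these results also hold for a code that is expurgated without knowledge of the channel.
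\end{abstract}

\section{Introduction}

A random codebook is drawn once and then kept, so a natural measure of its reliability is the error exponent of the typical random code (TRC),
\begin{align}\label{TRC}
\lim_{n\to\infty}\left\{-\tfrac1n\,\mathbb{E}[\log \Pe(\calC_n)]\right\},
\end{align}
where $\Pe(\calC_n)$ is the error probability of the codebook $\calC_n$. Barg and Forney \cite{BF} found this exponent for the binary symmetric channel, and Nazari {\em et al.} \cite{NAP} bounded it for general DMCs. Merhav \cite{M18} determined it for fixed--composition codes and continuous decoding metrics. At low rates it generally exceeds the random coding exponent.

For an unknown DMC, the standard decoder is Goppa's MMI decoder \cite{Goppa}. Csisz\'ar and K\"orner showed that it attains the random coding exponent \cite{CK11}; see \cite{EF26} for a recent treatment of universality in this ensemble--average sense. In \cite{CK81} they derived an exponent for the same decoder on expurgated codes, and asked for which channels it reaches the expurgated bound. Tamir and Merhav \cite{TM20} asserted that MMI matches ML on every DMC, for both the TRC and the expurgated code. The journal version \cite{TM22} makes this assertion for a stochastic form of MMI.

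In this work, we show that the assertion needs to be replaced, and we supply a decoder for which an optimality theorem does hold. Call a DMC {\em positive} if all its transition probabilities are positive. For any alphabets, composition and positive rate, our decoder has a TRC exponent at least that of MMI on every positive DMC. No decoder, however it uses the codebook, can improve on it for one such channel without losing on another (Theorem \ref{T1}).

We then ask when the improvement is strict. For the uniform composition with binary input and output there is nothing to gain. In all other cases, at all sufficiently low rates, MMI is strictly beaten on an open set of channels. For binary alphabets, this set can be chosen so that the whole gap to ML is closed (Theorem \ref{T2}). For large output alphabets, at every rate and for almost every channel, our decoder beats MMI unless no decoder that is universal in the random coding sense can (Theorem \ref{T3}). The same statements hold for a channel--independent expurgated code (Theorem \ref{T4}). This improves the universally attainable exponent of \cite{CK81}, which is the best one known to us for the class of all DMCs with given alphabets. The strict gains that we exhibit occur on very noisy channels and are small, and we make no claim about the cost of computing the metric.

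Several of the ideas have precedents. Our metric is a generalized likelihood ratio test (GLRT) in which each channel is weighted by a target exponent. This is the competitive minimax decoder of Feder and Merhav \cite{FM02}, which was applied to code ensembles in \cite{AM} and to erasure decoding in \cite{HWM}. In those works the target is a fixed fraction of the optimal exponent. The goal of improving a GLRT on all channels at once was pursued by Erez and Feder \cite{EF03} for linear Gaussian channels. Our codebook estimates are type enumerations in the manner of \cite{CK81,M18}. The new step is to feed the exponent of a decoder back as the next target, and to show that each round collects a definite fraction of any gain that is still available.

Section 2 fixes notation, and Section 3 describes the model and the known exponents. Section 4 states the results. Section 5 proves Theorem \ref{T1} from three lemmas. The remaining proofs are in the appendixes.

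\section{Notation Conventions}

The alphabets $\calX$ and $\calY$ are finite and have at least two letters each. The composition $P$ is a distribution on $\calX$ with positive rational entries, and $n$ runs over the block lengths for which $nP$ is integral. Logarithms are natural. We write $[a]_+=\max\{a,0\}$, $\doteq$ for equality in the exponential scale, and $\poly$ for a polynomially bounded factor. The set of positive channels from $\calX$ to $\calY$ is $\calW$, and for $W\in\calW$ we put $L(W)=-\log\min_{x,y}W(y|x)$.

The letter $V$ denotes a distribution on $\calX\times\calY$ with input marginal $P$. Its output marginal is $V_Y$, its mutual information is $I(V)$, and
\[
D(V\|W)=\sum_{x,y}V(x,y)\log\frac{V(y|x)}{W(y|x)}.
\]
The letter $Q$ denotes a distribution of $(X,X',Y)$ on $\calX\times\calX\times\calY$ with $Q_X=Q_{X'}=P$. Given $Q$, we always write
\[
V=Q_{XY},\qquad V'=Q_{X'Y},\qquad J(Q)=I_Q(X;X'|Y),
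\]
and we call $Q$ a {\em coupling} of $V$ and $V'$. Hats and indices on $Q$ are inherited by $V$ and $V'$. Exchanging $X$ and $X'$ turns $Q$ into $\bar Q$.

To {\em degrade $X$} by $t\in[0,1]$ is to replace $Q$ by
\begin{align}\label{degrade}
Q_t(x,x',y)=(1-t)Q(x,x',y)+tP(x)V'(x',y).
\end{align}
This preserves $V'$. By convexity, it multiplies each of $I_Q(X;X')$, $I(V)$ and $I_Q(X;X',Y)$ by a factor of at most $1-t$. Degrading $X'$ is defined symmetrically.

\section{Problem Setting and Background}

\subsection{Problem Setting}

Fix $R>0$. The random code $\calC_n$ has $M=\lceil e^{nR}\rceil$ codewords, drawn independently and uniformly from the type class of $P$. Put $\delta_n=n^{-1/2}$. For $S\in\{R,2R\}$, let $\calC_n^S$ be obtained by deleting every codeword whose empirical mutual information with some other codeword of $\calC_n$ exceeds $S+\delta_n$. Appendix B shows that, with probability one and for all large $n$, $\calC_n^{2R}=\calC_n$ and $|\calC_n^R|\ge M/2$. Thus $S=2R$ describes the TRC, and $S=R$ describes an expurgated code. All proofs cover both values of $S$.

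A {\em decoder} is any sequence of possibly randomized maps from $\calY^n$ to the messages. It may depend on the codebooks in any way. Let $\Pe(W)$ be its average error probability on the DMC $W$. Its {\em profile} is the function
\begin{align}\label{profile}
F(W)=\liminf_{n\to\infty}\left\{-\tfrac1n\log\Pe(W)\right\}.
\end{align}
The decoder with {\em metric} $g$ selects a codeword whose joint type with the channel output maximizes $g$. Metrics may take the value $+\infty$, and ties are broken arbitrarily. MMI has the metric $I$. We write $\Eml(W)$ for the value at $W$ of the profile of the ML decoder of $W$.

\subsection{Background}

The random coding and sphere--packing exponents are
\[
\Er(W)=\min_V\{D(V\|W)+[I(V)-R]_+\},\qquad \Esp(W)=\min_{V:\,I(V)\le R}D(V\|W).
\]
The exponent of the event that the transmitted codeword, another codeword and the output have joint type $Q$ is governed by
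\begin{align}\label{cost}
c(W,Q)=\mathbb{E}_Q\log\frac{Q(X,X',Y)}{P(X)P(X')W(Y|X)}-R=D(V\|W)+I(V')+J(Q)-R,
\end{align}
which is convex in $Q$. Let
\[
\calQ=\{Q:\ I_Q(X;X')\le S,\ I(V)\ge R,\ I(V')\ge R\}.
\]
For a metric $g$, define
\begin{align}\label{Eg}
E^g(W)=\min\Big\{\Esp(W),\ \inf_{Q\in\calQ:\ g(V')\ge g(V)}c(W,Q)\Big\},\qquad \Emmi=E^I,
\end{align}
with $\inf\emptyset=\infty$. Every $E^g$ is continuous on $\calW$, because the objectives are uniformly Lipschitz in $\log W$. At rates below the mutual information of the channel, $\Emmi$ is a rewriting of the MMI expressions in \cite{M18,TM20} for $S=2R$, and in \cite{CK81,TM20} for $S=R$. Its exactness on $\calW$ is verified in Lemma \ref{L3} below.

\section{Main Results}

\subsection{Typical Random Codes}

In this subsection $S=2R$. To a target function $E:\calW\to[0,\infty)$ we attach the metric
\begin{align}\label{metric}
g_E(V)=I(V)+\sup_{W\in\calW}\{E(W)-D(V\|W)\}.
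\end{align}
The zero target gives MMI. Define
\begin{align}\label{recursion}
TE=E^{g_E},\qquad E_0=\Emmi,\qquad E_{k+1}=TE_k,\qquad E_*=\sup_kE_k,\qquad g_*=g_{E_*}.
\end{align}
The metric $g_*$ does not depend on the channel in use. Finally, let
\[
\theta(W)=\frac{R}{R+L(W)}.
\]

\begin{theorem}\label{T1}
Fix $P$, $\calY$ and $R>0$. With probability one over the codebooks, the following statements hold.
\begin{enumerate}
\item[(a)] For every $W\in\calW$, $-\frac1n\log\Pe(W)$ converges to $E_*(W)$ under the metric $g_*$ and to $\Emmi(W)$ under MMI, and $E_*(W)\ge\Emmi(W)$. On a channel with zeros, the profile of $g_*$ is still at least the expression $\Emmi(W)$.
\item[(b)] If the profile $F$ of a decoder satisfies $F\ge E_*$ on $\calW$, then $F=E_*$ on $\calW$.
\item[(c)] If the profile $F$ of a decoder satisfies $F\ge\Emmi$ on $\calW$, then for every $W\in\calW$,
\[
E_*(W)-\Emmi(W)\ge\theta(W)\,[F(W)-\Emmi(W)].
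\]
\item[(d)] The profile of the metric $g_{E_k}$ is at least $E_k$ on $\calW$, and for every $W\in\calW$,
\[
0\le E_*(W)-E_k(W)\le(1-\theta(W))^k\,[E_*(W)-\Emmi(W)].
\]
\end{enumerate}
\end{theorem}

On a positive channel, every decoder for $\calC_n$ has $\Pe(W)\ge\frac12e^{-nL(W)}$. By bounded convergence, the limits in (a) are therefore also the TRC exponents in the sense of \eqref{TRC}. Part (c) says that one decoder strictly beats MMI at every positive channel at which MMI can be beaten without a loss elsewhere. The next theorem determines the alphabets and compositions for which such channels exist.

\begin{theorem}\label{T2}
For each fixed rate, the following statements hold with probability one.
\begin{enumerate}
\item[(a)] If $|\calX|=|\calY|=2$ and $P$ is uniform, then $\Emmi=E_*=\Eml$ on $\calW$.
\item[(b)] For every other pair $(P,\calY)$ there is $R_0=R_0(P,\calY)>0$ such that, if $0<R<R_0$, then $E_*(W)>\Emmi(W)$ on a nonempty open subset of $\calW$.
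\item[(c)] If $|\calX|=|\calY|=2$ and $P$ is not uniform, then $R_0$ and this open set can be chosen so that $\Eml(W)=E_*(W)>\Emmi(W)$ on it.
\end{enumerate}
\end{theorem}

Part (a) is an elementary symmetry argument, which we include to complete the classification and do not claim as new.

Since $\Eml\ge E_*$, part (b) contradicts \cite[Theorem 1]{TM20}. The gap in that proof is in its Appendix C, where a stationary point of $V'\mapsto\sum_y(V'(y|x')/W(y|x'))^{s\mu}$ is taken to be a maximizer and then $s\to\infty$. For $s\mu>1$ this function is convex, so the point is a minimizer. The stochastic decoder of \cite{TM22} errs with conditional probability at least $1/2$ whenever MMI errs, so it is suboptimal on the same channels. We use none of the optimality claims of \cite{TM20,TM22}.

For large output alphabets, the comparison in Theorem \ref{T1}(c) extends, in qualitative form, to all decoders that are universal in the classical sense.

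\begin{theorem}\label{T3}
Let $|\calY|\ge|\calX|^2+|\calX|+4$. There is a Lebesgue null set $\mathcal{N}\subset\calW$, depending only on the alphabets, such that for every $P$ and $R>0$ the following holds with probability one. If $W\in\calW\setminus\mathcal{N}$, and some decoder whose profile satisfies $F\ge\Er$ on $\calW$ has $F(W)>\Emmi(W)$, then $E_*(W)>\Emmi(W)$.
\end{theorem}

In general, Pareto optimality cannot be strengthened to equality with ML. To see this, take a uniform binary input, $R<\frac12\log2$, and the two channels with outputs $(X,Z)$ and $(Z,X)$, where $Z$ is an independent fair bit. Perturb both slightly to make them positive. Their ML exponents diverge as the perturbation vanishes, because the minimum distance of the code is linear in $n$. On the other hand, apply Lemma \ref{L3}(i) below with independent $X,X'$ and $Y=(X,X')$. It shows that any one decoder has an exponent of at most $\log2-R+o(1)$ on one of the two channels.

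\subsection{Expurgated Codes}

\begin{theorem}\label{T4}
Theorems \ref{T1}--\ref{T3} hold for the expurgated codes $\calC_n^R$, with $S=R$ in all definitions. For these codes, Theorem \ref{T1}(a) also holds for the maximal error probability.
\end{theorem}

The expurgation in \cite{TM20} uses the channel. Ours, like the construction in \cite{CK81}, does not. Hence $E_*$ is attained with neither the encoder nor the decoder knowing $W$. Since $S$ is left free in what follows, Theorem \ref{T4} is proved together with the other three.

\section{Proof of Theorem \ref{T1}}

Define
\[
h(Q)=I(V)+I(V')+J(Q)-R=I(V')+I_Q(X;X',Y)-R.
\]
Then $h(\bar Q)=h(Q)$ and $c(W,Q)=D(V\|W)-I(V)+h(Q)$. Therefore, for every target $E$,
\begin{align}\label{key}
\inf_{W\in\calW}\{c(W,Q)-E(W)\}=h(Q)-g_E(V).
\end{align}
Call $E$ {\em feasible} if $0\le E\le\Esp$ on $\calW$ and, for all $Q\in\calQ$ and $W,W'\in\calW$,
\begin{align}\label{feas}
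E(W)\le c(W,Q)\quad\text{or}\quad E(W')\le c(W',\bar Q).
\end{align}
By \eqref{key}, condition \eqref{feas} is equivalent to
\begin{align}\label{feas2}
\min\{g_E(V),g_E(V')\}\le h(Q)\qquad\text{for all }Q\in\calQ.
\end{align}
Every $E^g$ is feasible. Indeed, $c\ge0$ on $\calQ$, and for each $Q\in\calQ$ at least one of $Q,\bar Q$ takes part in the infimum in \eqref{Eg}.

The first two lemmas are proved in Appendix A.

\begin{lemma}\label{L1}
Let $F$ be feasible. Suppose that $Q$ and $t\in[0,1]$ satisfy
\[
I(V')\ge R,\qquad(1-t)I_Q(X;X')\le S,\qquad g_F(V')>h(Q)-tI_Q(X;X',Y).
\]
Then $F(W)\le c(W,Q)+tL(W)$ for all $W\in\calW$.
\end{lemma}

\begin{lemma}\label{L2}
If $E$ and $F$ are feasible and $E\le F$, then $TE-E\ge\theta\cdot(F-E)$ on $\calW$. In particular, $TE\ge E$.
\end{lemma}

The third lemma, proved in Appendix B, shows that the feasible targets are exactly those that some decoder attains.

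\begin{lemma}\label{L3}
With probability one, the following statements hold.
\begin{enumerate}
\item[(i)] The profile of every decoder, restricted to $\calW$, is feasible. This remains true if \eqref{profile} is taken along any subsequence of block lengths.
\item[(ii)] For every feasible $E$, the profile of the metric $g_E$ is at least $E$ on $\calW$.
\item[(iii)] Under MMI, $-\frac1n\log\Pe(W)\to\Emmi(W)$ for every $W\in\calW$.
\end{enumerate}
For $S=R$, statements (ii) and (iii) also hold for the maximal error probability.
\end{lemma}

We now prove the theorem. Each $E_k$ is feasible, and $E_{k+1}\ge E_k$ by Lemma \ref{L2}. Condition \eqref{feas} is preserved under increasing limits, so $E_*$ is feasible. If $F\ge E_*$ is feasible, Lemma \ref{L2} gives
\[
F(W)-E_k(W)\le\frac{E_{k+1}(W)-E_k(W)}{\theta(W)}\longrightarrow0,
\]
so $F=E_*$. With Lemma \ref{L3}(i), this proves (b). Taking $F=TE_*$ also gives
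\begin{align}\label{fixed}
TE_*=E_*.
\end{align}
Part (c) follows from Lemma \ref{L3}(i), Lemma \ref{L2} with $E=E_0$, and $E_*\ge E_1$. Part (d) follows from Lemma \ref{L3}(ii) and from Lemma \ref{L2} with $E=E_k$ and $F=E_*$.

For (a), the profile of $g_*$ along any subsequence is feasible and at least $E_*$, by Lemma \ref{L3}. It therefore equals $E_*$, which gives the convergence. The claim about MMI is Lemma \ref{L3}(iii).

Finally, let $W$ have zeros, and put $W_t=(1-t)W+t/|\calY|$. Every decoder satisfies $\Pe(W)\le(1-t)^{-n}\Pe(W_t)$. So the profile of $g_*$ at $W$ is at least $\Emmi(W_t)+\log(1-t)$. The function $\Emmi$ is lower semicontinuous on the set of all channels, being a minimum of jointly lower semicontinuous functions over fixed compact sets. Letting $t\to0$ completes the proof. \qed

\app{A}{Proofs of Lemmas \ref{L1} and \ref{L2}}

{\em Lemma \ref{L1}.} Degrade $X$ by $t$. Then $I_{Q_t}(X;X')\le S$ and
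\[
h(Q_t)\le h(Q)-tI_Q(X;X',Y)<g_F(V').
\]
If $I(V_t)\ge R$, then $Q_t\in\calQ$, and \eqref{feas2} forces $g_F(V_t)\le h(Q_t)$. By \eqref{key}, $F(W)\le c(W,Q_t)$. If $I(V_t)<R$, the same inequality follows from
\[
F(W)\le\Esp(W)\le D(V_t\|W)\le c(W,Q_t),
\]
where the last step uses $I(V')\ge R$. Now $c(W,Q)\ge0$ and $c(W,Q_1)\le L(W)$, so convexity gives $c(W,Q_t)\le c(W,Q)+tL(W)$. \qed

\medskip\noindent{\em Lemma \ref{L2}.} Fix $W$. If $TE(W)=\Esp(W)$, then $TE(W)\ge F(W)$ and we are done. Otherwise, take any $Q\in\calQ$ with $g_E(V')\ge g_E(V)$, and put $\eta=c(W,Q)-E(W)$. By \eqref{feas2} we have $g_E(V)\le h(Q)$, so $\eta\ge0$ by \eqref{key}. Also by \eqref{key},
\begin{align}\label{tight}
g_E(V')\ge g_E(V)\ge h(Q)-\eta .
\end{align}
Note that $g_F\ge g_E$ and $I_Q(X;X',Y)\ge R$. If $\eta<R$, Lemma \ref{L1} therefore applies for every $t\in(\eta/R,1]$, and it gives
\[
F(W)\le c(W,Q)+\eta L(W)/R.
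\]
If $\eta\ge R$, this inequality holds because $F\le\Esp\le L$. In both cases $F(W)-E(W)\le\eta/\theta(W)$. Take the infimum over $Q$. \qed

\app{B}{Proof of Lemma \ref{L3}}

\paragraph{Properties of the codebook.}
A random codeword has a prescribed joint type $U$ with a fixed sequence with probability at most $\poly e^{-nI(U)}$. By Markov's inequality, the following holds outside an event of probability $\poly e^{-\sqrt n}$.

\smallskip\noindent(C1) {\em At most half of the codewords are deleted, and none is deleted if $S=2R$. For each joint type $U$ on $\calX\times\calX$, at most $e^{n(2R-I(U)+\delta_n)}$ ordered pairs of distinct messages have codewords of joint type $U$.}
\smallskip

Let $\calQ^\circ$ be defined like $\calQ$, but with three strict inequalities. Fix a countable dense subset of $\calQ^\circ$. For each $Q$ in it, fix joint types $Q^{(n)}\to Q$ with both input marginals equal to $P$.

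\smallskip\noindent(C2) {\em Let $A_n$ be the set of all $\by$ such that $(\bx_m,\bx_{m'},\by)$ has type $Q^{(n)}$ for some surviving messages $m\ne m'$. Then}
\[
|A_n|\ge\exp\{n[2R-I_Q(X;X')+H_Q(Y|X,X')-o(1)]\}.
\]

To prove this, let $N$ count the ordered pairs in $\calC_n$ of joint type $Q^{(n)}_{XX'}$. Then $\mathbb{E}N\doteq e^{n(2R-I_Q(X;X'))}$, which grows exponentially. By permutation symmetry, the indicators belonging to two different unordered pairs are independent. Hence $\mathrm{Var}\,N\le2\mathbb{E}N$, and $N\ge\mathbb{E}N/2$ except with probability $8/\mathbb{E}N$.

Each such pair extends to the same number $B\doteq e^{nH_Q(Y|X,X')}$ of triples $(m,m',\by)$ of type $Q^{(n)}$. Call a triple {\em spoiled} if some third codeword has empirical mutual information at least $\min\{I(V^{(n)}),I(V'^{(n)})\}$ with $\by$, or more than $S+\delta_n$ with $\bx_m$ or $\bx_{m'}$. Given $(\bx_m,\bx_{m'},\by)$, this has probability at most $\poly e^{-\sqrt n}$. So at most $B\,\mathbb{E}N/4$ triples are spoiled, except with probability $\poly e^{-\sqrt n}$. For large $n$, both messages of an unspoiled triple survive. Moreover, any other triple of type $Q^{(n)}$ with the same $\by$ must use the same two messages. Hence $|A_n|\ge B\,\mathbb{E}N/8$.

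All the failure probabilities are summable. By the Borel--Cantelli lemma, with probability one, (C1) holds for all large $n$ and (C2) holds for every $Q$ in the countable set. We fix such a sequence of codebooks.

\paragraph{Proof of (i).}
Let $I(V)<R$, and take joint types converging to $V$. The number of pairs $(m,\by)$ of such a type is $\doteq e^{n(R+H_V(Y|X))}$. Their probabilities of correct decoding sum to at most $e^{n(H_V(Y)+o(1))}$, which is exponentially smaller. Therefore $\Pe(W)\ge e^{-n(D(V\|W)+o(1))}$. Every $V$ with $I(V)\le R$ is a limit of such distributions, so
\begin{align}\label{sp}
\limsup_{n\to\infty}\left\{-\tfrac1n\log\Pe(W)\right\}\le\Esp(W).
\end{align}

Suppose that a profile $F$ violates \eqref{feas} at $(Q,W,W')$. Then $D(V\|W)\le c(W,Q)<\Esp(W)$, so $I(V)>R$. Likewise $I(V')>R$. A slight degradation moves $Q$ into $\calQ^\circ$ and preserves the violation. We may therefore assume that $Q$ belongs to the countable set.

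Assign to each $\by\in A_n$ one pair $(m,m')$ as in (C2). On input $\by$, the probability of not deciding $m$ and the probability of not deciding $m'$ sum to at least one. Summed over $A_n$, one of these two probabilities totals at least $|A_n|/2$. If it is the first, then
\begin{align}\label{lower}
\Pe(W)\ge\frac{|A_n|}{2M}\exp\{n\,\mathbb{E}_{Q^{(n)}}\log W(Y|X)\}\ge e^{-n(c(W,Q)+o(1))}.
\end{align}
If it is the second, then similarly $\Pe(W')\ge e^{-n(c(W',\bar Q)+o(1))}$. Along any subsequence, one of these bounds holds infinitely often. This contradicts the violation.

\paragraph{Proof of (ii).}
Since $E\ge0$, we have $g_E\ge I$. Since $E\le\Esp$, we have $g_E(V)=I(V)$ whenever $I(V)\le R$.

The probability that the transmitted codeword and the output have a joint type with $I(V)\le R$ is at most $\poly e^{-n\Esp(W)}$. Any other error involves a competing codeword, and a joint type $Q$ with
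\[
g_E(V')\ge g_E(V)>R,\qquad I_Q(X;X')\le S+\delta_n.
\]
In particular $I(V')>R$. By (C1), the contribution of $Q$ to $\Pe(W)$ is at most
\begin{align}\label{upper}
\frac2M\,e^{n(2R-I_Q(X;X')+\delta_n)}\,e^{n(H_Q(Y|X,X')+\mathbb{E}_Q\log W(Y|X))}\le2e^{-n(c(W,Q)-\delta_n)}.
\end{align}
If $c(W,Q)<E(W)$, then \eqref{key} gives $g_E(V')\ge g_E(V)>h(Q)$, and Lemma \ref{L1} applies with $t=\delta_n/S$. So in all cases $c(W,Q)\ge E(W)-\delta_nL(W)/S$. Summing over the types proves (ii).

\paragraph{Proof of (iii).}
Under MMI, the error types with $I(V)>R$ satisfy $I(V')\ge I(V)$ and $I_Q(X;X')\le S+\delta_n$. By \eqref{upper} and compactness, the profile is at least $\Emmi$.

For the reverse bound, \eqref{sp} allows us to assume that $\Emmi(W)<\Esp(W)$. A minimizer $Q$ in \eqref{Eg} then has $I(V)>R$. Degrading $X$ slightly gives a point of $\calQ^\circ$ with $I(V')>I(V)$, which we approximate from the countable set. For that point, MMI never decides $m$ on $A_n$, so \eqref{lower} holds for all large $n$. This proves (iii).

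\paragraph{Maximal error probability.}
Let $S=R$. Given $\bx_m$, the number of other codewords having joint type $U$ with it is binomial, with mean $\mu\le\poly e^{n(R-I(U))}$. It exceeds $k=e^{n([R-I(U)]_++\delta_n)}$ with probability at most $(e\mu/k)^k\le2^{-e^{\sqrt n}}$ for large $n$. This remains summable after a union bound over $m$ and $U$. Surviving pairs have $I(U)\le R+\delta_n$, and then $k\le e^{n(R-I(U)+2\delta_n)}$. Thus the final bound in \eqref{upper} holds for each message separately, with $2\delta_n$ in place of $\delta_n$. The lower bounds on $\Pe$ apply to the maximal error probability as well. \qed

\app{C}{A Necessary Condition for the Absence of a Gain}

The following lemma underlies Theorems \ref{T2} and \ref{T3}. It says that if there is no gain, then the two codewords in a dominant MMI error event are each other's most likely competitors.

\begin{lemma}\label{L4}
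Let $W\in\calW$ and $E_*(W)=\Emmi(W)<\Esp(W)$. Then there is $Q\in\calQ$ with $c(W,Q)=\Emmi(W)$ and $I(V)=I(V')>R$, such that
\begin{align}\label{mutual}
h(\hat Q)\ge h(Q)\quad\text{whenever}\quad\hat V'=V',\quad I_{\hat Q}(X;X')\le S,\quad I(\hat V)>I(V').
\end{align}
\end{lemma}

\begin{proof}
The hypothesis gives $E_1(W)=E_0(W)<\Esp(W)$. By \eqref{tight}, there are $Q^{(j)}\in\calQ$ with
\[
c(W,Q^{(j)})\to E_0(W),\qquad g_{E_0}(V'^{(j)})\ge h(Q^{(j)})-o(1).
\]
Pass to a subsequence converging to some $Q\in\calQ$. Since $c(W,Q)<\Esp(W)$, we have $I(V)>R$.

Let $\hat Q$ satisfy the conditions in \eqref{mutual}. As $V'^{(j)}\to V'$, we can write $V'^{(j)}=(1-t_j)V'+t_jU_j$, where $t_j\to0$ and $U_j$ is a distribution with input marginal $P$. Put
\[
\hat Q^{(j)}(x,x',y)=(1-t_j)\hat Q(x,x',y)+t_jP(x)U_j(x',y).
\]
Its $(X',Y)$ marginal is $V'^{(j)}$, and its $I(X;X')$ is at most $S$. For large $j$, exchanging $X$ and $X'$ in it therefore gives a point that takes part in the minimization defining $E_0$. By \eqref{key}, $g_{E_0}(V'^{(j)})\le h(\hat Q^{(j)})$. Letting $j\to\infty$ proves \eqref{mutual}.

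If $I(V)>I(V')$, a slight degradation of $X$ contradicts \eqref{mutual}. If $I(V')>I(V)$, a slight degradation of $X'$ lowers $c(W,Q)$ and respects the constraints defining $E_0(W)$, which is again impossible. So $I(V)=I(V')$.
\end{proof}

\app{D}{Proof of Theorem \ref{T2}}

For $V,V'$ with the same output marginal, let $\mathsf{J}(V,V')$ be the minimum of $J(Q)$ over their couplings with $I_Q(X;X')\le S$. It is $\infty$ if there is no such coupling. When $V'=V$ we have $c(W,\bar Q)=c(W,Q)$. So \eqref{feas} shows that every feasible $F$ obeys
\begin{align}\label{self}
F(W)\le D(V\|W)+I(V)+\mathsf{J}(V,V)-R\qquad\text{whenever }I(V)\ge R.
\end{align}
By Lemma \ref{L3}(i), this bound and the bound $\Esp(W)$ both apply to $\Eml(W)$.

\subsubsection*{Part (a)}

We may assume that $\Emmi(W)<\Esp(W)$. Let $Q$ attain $\Emmi(W)$. Given its output marginal, $V$ is determined by the covariance $z$ of $X$ and $Y$. As $P$ is uniform, $I(V)$ is an even convex function of $z$ that vanishes only at $0$. Hence the covariance $z'$ of $V'$ satisfies $|z'|\ge|z|$.

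Complement $X'$ if necessary, so that the signs agree, and then degrade $X'$ until $V'=V$. Neither step increases $c(W,Q)$ or $I_Q(X;X')$. By \eqref{self}, $\Eml(W)\le\Emmi(W)$. Since $\Emmi\le E_*\le\Eml$, all three are equal.

\subsubsection*{Part (b)}

Call two letters $0,1\in\calY$ {\em main}, and the other letters, if any, {\em rare}. Let $\eps$ be small, and assume that $R\le\eps^{10}$. Let $q$ be a distribution on $\calY$ with $q(1)\in[\frac15,\frac25]$ and $q(y)=\eps^3$ on the rare letters. Let $s(y)$ vanish on the rare letters and have mean $0$ and variance $1$ under $q$, with $s(1)>0$. Let $\xi(x)$ have mean $0$ and variance $1$ under $P$. Denote the third moments of $s$ and $\xi$ by $\gamma_Y$ and $\gamma_X$.

If $|\calY|=2$, then $0.4\le\gamma_Y\le1.5$. In that case $P$ has a letter of probability below $1/2$. We take $\xi$ to be its standardized indicator, so that $\gamma_X>0$. Consider the channel
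\begin{align}\label{channel}
W(y|x)=q(y)[1+\eps\xi(x)s(y)].
\end{align}
We show that $E_*(W)>\Emmi(W)$ for all $\eps<\eps_0(P,\calY)$. Both functions are continuous, by \eqref{fixed}, so (b) follows with $R_0=\eps_0^{10}$. All implied constants below depend only on $P$ and $\calY$.

Write $V(x,y)=P(x)V_Y(y)[1+f(x,y)]$, and let $\av{\cdot}$ denote averaging under $P\times P\times V_Y$. The function $f$ is bounded and has zero mean in each variable separately. We have
\[
I(V)=\av{\psi(f)},\qquad\psi(z)=(1+z)\log(1+z)-z=\tfrac12z^2-\tfrac16z^3+O(z^4).
\]
Call $V$ {\em weak} if $V_Y=q+O(\eps)$ and $f=O(\eps)$ on the main letters, and $V_Y=O(\eps^3)$ on the rare ones.

\paragraph{Step 1: the cost of a coupling.}
Let $V,V'$ be weak, with the same output marginal. Put
\[
k(x,x')=\sum_yV_Y(y)f(x,y)f'(x',y)=O(\eps^2).
\]
We claim that
\begin{align}\label{Jexp}
\mathsf{J}(V,V')=\tfrac12\av{k^2}+O(\eps^6).
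\end{align}
Indeed, $J(Q)$ is the divergence of $Q$ from the conditionally independent coupling. That coupling has density $b=(1+f)(1+f')$ with respect to $P\times P\times V_Y$, and its $(X,X')$ marginal has density $1+k$. By Pinsker's inequality, $I_Q(X;X')\le S$ implies $Q_{XX'}=P\times P+O(\eps^5)$. Data processing now gives
\[
J(Q)\ge-\mathbb{E}_Q\log(1+k)=\tfrac12\av{k^2}+O(\eps^6).
\]
For the upper bound, let $p=V_Y(\{0,1\})=1-O(\eps^3)$, and subtract $k/p$ from $b$ on the main letters. This gives a coupling with independent $X,X'$, and
\[
J=\frac1{2p^2}\big\langle k^2\,[1-f-f'+O(\eps^2)]\,\mathbf{1}\{y\text{ main}\}\big\rangle+O(\eps^6).
\]
Since $\sum_{y\text{ main}}V_Y(y)f(x,y)=O(\eps^3)$, and likewise for $f'$, \eqref{Jexp} follows.

\paragraph{Step 2: locating the dominant type.}
Let $V^\circ$ minimize $G(V)=D(V\|W)+I(V)$. Write $I(V)=\min_\pi D(V\|P\times\pi)$ and minimize over $V$ first. This gives
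\[
V^\circ(y|x)=\frac{\sqrt{W(y|x)\pi(y)}}{Z_x},\qquad Z_x=\sum_y\sqrt{W(y|x)\pi(y)},\qquad\pi=V^\circ_Y.
\]
Here $\pi$ maximizes $\sum_xP(x)\log Z_x$, and so it is positive. The rows of $V^\circ(y|x)$ agree up to factors $1+O(\eps)$, which yields $\pi=q\,(1+O(\eps))$. Then $\sum_y\sqrt{q\pi}\,s=O(\eps)$, so $Z_x$ depends on $x$ only through a factor $1+O(\eps^2)$. Hence $f^\circ=\frac12\eps\xi s+O(\eps^2)$.

In particular, $V^\circ$ is weak and $I(V^\circ)>R$. By \eqref{self} and \eqref{Jexp}, every feasible $F$ satisfies
\begin{align}\label{Fup}
F(W)\le G(V^\circ)-R+O(\eps^4).
\end{align}
The function $G(V)-D(V\|V^\circ)$ is convex and stationary at $V^\circ$. Therefore
\[
G(V)-G(V^\circ)\ge D(V\|V^\circ)\ge\sum_{x,y}\Big(\sqrt{V(x,y)}-\sqrt{V^\circ(x,y)}\Big)^2.
\]
Consequently, if $G(V)\le G(V^\circ)+O(\eps^4)$, then $V$ is weak and
\begin{align}\label{loc}
\begin{aligned}
&f=\tfrac12\eps\xi s+O(\eps^2)&&\text{on the main letters},\\
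&f=O(\sqrt\eps),\quad V_Y=\eps^3(1+O(\sqrt\eps))&&\text{on the rare letters}.
\end{aligned}
\end{align}
Such a $V$ has $I(V)=\eps^2/8+O(\eps^3)>R$. It follows that $F(W)<\Esp(W)$ for every feasible $F$. Otherwise, by \eqref{Fup}, the minimizer defining $\Esp(W)$ would be such a $V$.

\paragraph{Step 3: a more likely competitor.}
Suppose that $E_*(W)=\Emmi(W)$, and take $Q$ from Lemma \ref{L4}. As $G(V)-R\le c(W,Q)$, the bound \eqref{Fup} shows that \eqref{loc} holds. Since $I(V')=I(V)$, Pinsker's inequality shows that $V'$ is weak. The zero mean of $f'$ in $y$ gives $f'=a(x')s(y)+O(\eps^2)$ on the main letters, and $I(V')=I(V)$ gives $\av{a^2}=\eps^2/4+O(\eps^3)$. Thus $k=\frac12\eps\xi(x)a(x')+O(\eps^3)$, and
\[
\av{k^2}=\eps^4/16+O(\eps^5).
\]

We now construct a weak $\tilde V$, with the same marginals as $V$, such that for a constant $\kappa>0$,
\begin{align}\label{tilde}
I(\tilde V)\ge I(V)+\kappa\eps^3,\qquad\av{\tilde k^2}\le\av{k^2}+O(\eps^6).
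\end{align}
Here $\tilde k$ is formed from $\tilde f$ and $f'$.

If $|\calY|=2$, take $\tilde f=-f$. Then $\tilde k=-k$ and $I(\tilde V)-I(V)=\gamma_X\gamma_Y\eps^3/24+O(\eps^4)$.

If $|\calY|\ge3$, fix a rare letter $e$. Let $u(e)=1$, let $u=-V_Y(e)/p$ on the main letters, and let $u=0$ elsewhere. Take
\[
\tilde f(x,y)=f(x,y)\pm\frac{\xi(x)u(y)}{2\max|\xi|}.
\]
For either sign, the contribution of $e$ to the mutual information rises by at least a constant times $\eps^3$. The contribution of the main letters changes by $O(\eps^4)$. Also $\tilde k=k\pm\Delta$ with $\Delta=O(\eps^3)$. Choosing the sign for which $\pm\av{k\Delta}\le0$ gives \eqref{tilde}.

Choose $t\in(0,1)$ so that $\hat f=t\tilde f$ has $I(\hat V)=I(V)+\eps^6$. The derivative of $\av{\psi(t\tilde f)}$ in $t$ is $O(\eps^2)$ on $[0,1]$, so $1-t\ge\kappa'\eps$ for a constant $\kappa'>0$. Let $\hat Q$ attain $\mathsf{J}(\hat V,V')$. By \eqref{Jexp} and \eqref{tilde},
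\[
h(\hat Q)-h(Q)\le\eps^6+\mathsf{J}(\hat V,V')-\mathsf{J}(V,V')\le-\tfrac12(1-t^2)\av{k^2}+O(\eps^6).
\]
The first term on the right is at most a negative constant times $\eps^5$. For small $\eps$ this contradicts \eqref{mutual}, and (b) is proved.

\subsubsection*{Part (c)}

For binary alphabets, the channels \eqref{channel} with $\frac15<q(1)<\frac25$ and $R^{1/10}<\eps<\eps_0$ form an open set. We show that $E_*=\Eml$ on it, after decreasing $\eps_0$ if necessary. Suppose that $E_*(W)<\Eml(W)$. Put
\[
K(V,V')=I(V)+I(V')+\mathsf{J}(V,V').
\]
This is the minimum of the convex function $D(Q\|P\times P\times Q_Y)$ under convex constraints, so $K$ is convex. By Step 1, it is finite near every weak pair, and hence continuous there.

By \eqref{fixed}, Step 2 and \eqref{tight}, there are $Q^{(j)}\to Q$ in $\calQ$ with $c(W,Q)=E_*(W)$ and $g_*(V'^{(j)})\ge h(Q^{(j)})-o(1)$. As $c(W,Q)=O(\eps^2)$, both $V$ and $V'$ are weak. The bound \eqref{self} for $E_*$ says that $g_*(V'^{(j)})\le K(V'^{(j)},V'^{(j)})-R$. Passing to the limit gives the first inequality below. The bound \eqref{self} for $\Eml(W)>c(W,Q)$ gives the second:
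\begin{align}\label{two}
K(V,V')\le K(V',V'),\qquad K(V,V')<K(V,V).
\end{align}
Since $\mathsf{J}=O(\eps^4)$, these imply $I(V')=I(V)+O(\eps^4)$. With \eqref{Fup}, this shows that \eqref{loc} holds.

Let $\sigma=s+O(\eps)$ be the version of $s$ standardized under $V_Y$. Write $f=\rho\xi\sigma$ and $f'=\rho'\xi\sigma$. Then $\rho=\eps/2+O(\eps^2)$, and
\begin{align}\label{Iexp}
I(V)=\tfrac12\rho^2-\tfrac16\gamma_X\gamma_Y\rho^3+O(\eps^4).
\end{align}
The same expansion holds for $V'$, so $|\rho'|=\rho+O(\eps^2)$.

If $0<\rho'<\rho$, degrading $X$ in an optimal coupling gives $K(V',V')<K(V,V')$. If $\rho'\ge\rho$, degrading $X'$ gives $K(V,V)\le K(V,V')$. Both contradict \eqref{two}. Hence $\rho'=-\rho+O(\eps^2)$, and \eqref{Iexp} yields
\begin{align}\label{rho}
\rho^2-\rho'^2=\tfrac23\gamma_X\gamma_Y\rho^3+O(\eps^4).
\end{align}

We need one more order in \eqref{Jexp}. For any $\rho,\rho'=O(\eps)$, every coupling has a density of the form $b+\xi(x)\xi(x')u(y)$. The constraint $I_Q(X;X')\le S$ forces $\av{u}=-\rho\rho'+O(\eps^5)$, and it holds when $\av{u}=-\rho\rho'$. Since $\mathsf{J}=O(\eps^4)$, Pinsker's inequality lets us assume that $u=O(\eps^2)$. A standardized two--valued variable satisfies
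\[
\av{\xi^2/(1+z\xi)}=1/(1+\gamma_Xz-z^2).
\]
Taylor expansion of $J$ in $u$ therefore gives
\[
J=\tfrac12\av{u^2/w}-\tfrac16\gamma_X^2\av{u^3}+O(\eps^7),\qquad w=(1+\gamma_X\rho\sigma-\rho^2\sigma^2)(1+\gamma_X\rho'\sigma-\rho'^2\sigma^2).
\]
Write $u=\av{u}\,w/\av{w}+r$, where $\av{r}=0$. Then
\[
J=\frac{\av{u}^2}{2\av{w}}-\tfrac16\gamma_X^2\av{u}^3+\tfrac12\av{r^2/w}+O(\eps^4\max|r|)+O(\eps^7).
\]
The terms in $r$ vanish at $r=0$, and their sum is never below $-O(\eps^8)$. Also $\av{w}=1+\gamma_X^2\rho\rho'-\rho^2-\rho'^2+O(\eps^3)$. We conclude that
\[
\mathsf{J}(V,V')=\tfrac12\rho^2\rho'^2(1+\rho^2+\rho'^2)-\tfrac13\gamma_X^2\rho^3\rho'^3+O(\eps^7).
\]
Apply this to the three pairs in \eqref{two}, and use \eqref{rho}:
\begin{align*}
2K(V,V')-K(V,V)-K(V',V')&=-\tfrac12(\rho^2-\rho'^2)^2+\tfrac13\gamma_X^2(\rho^3-\rho'^3)^2+O(\eps^7)\\
&=\tfrac29\gamma_X^2(6-\gamma_Y^2)\rho^6+O(\eps^7).
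\end{align*}
Since $\gamma_X>0$ and $\gamma_Y^2\le9/4$, this is positive for small $\eps$, which contradicts \eqref{two}. \qed

\app{E}{Proof of Theorem \ref{T3}}

Suppose that $E_*(W)=\Emmi(W)<F(W)$, where $F\ge\Er$ is the profile of a decoder. We show that $W$ lies in a null set that depends only on the alphabets. By Lemma \ref{L3}(i), $F$ is feasible. Thus $\Emmi(W)<\Esp(W)$, and we may take $Q$ from Lemma \ref{L4}. It is a local minimizer of $c(W,\cdot)$ subject to
\begin{align}\label{constraints}
I_Q(X;X')\le S,\qquad I(V)-I(V')\le0.
\end{align}

\paragraph{Step 1: the support of $Q$.}
Degrading $X$ preserves \eqref{constraints}. If $Q(x,x',y)=0<V'(x',y)$ for some cell, the derivative of $c$ in this direction is $-\infty$, which is impossible. Likewise, suppose that $Q_Y(y_0)=0$, and mix $Q$, with weight $t$, with the distribution under which $X,X'$ are independent and $Y=y_0$. This multiplies both $I(V)$ and $I(V')$ by $1-t$, so it preserves \eqref{constraints}, and the derivative of $c$ is again $-\infty$. Hence the support of $Q$ is $\calX\times\operatorname{supp}V'$, and $V$ and $Q_{XX'}$ are positive.

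\paragraph{Step 2: $J(Q)>0$.}
Define the channel $W'(y|x)=V'(y|x)^2/(V'_Y(y)Z_x)$, where $Z_x$ normalizes the row. Put $\zeta=\sum_xP(x)\log Z_x$. Every $U$ with input marginal $P$ satisfies
\[
D(U\|W')+I(U)=2D(U\|V')-D(U_Y\|V'_Y)+\zeta\ge\zeta,
\]
with equality at $U=V'$. Therefore $\Er(W')-D(V'\|W')\ge I(V')-R$. Approximate $W'$ by the positive channels $(1-t)W'+t/|\calY|$. As $\Er$ is lower semicontinuous and $F\ge\Er$, we get
\[
g_F(V')\ge2I(V')-R=h(Q)-J(Q).
\]
If $J(Q)=0$, Lemma \ref{L1} with $t\to0$ gives $F(W)\le c(W,Q)=\Emmi(W)$, contrary to our assumption.

\paragraph{Step 3: two stationarity conditions.}
All the functions involved are smooth near $Q$ on the set of distributions with the same support. Degrading $X$ gives each active constraint in \eqref{constraints} a negative derivative, so the Karush--Kuhn--Tucker conditions hold. Thus there are $\mu,\nu\ge0$ and functions $\alpha,\alpha'$ such that, on the support of $Q$,
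\[
\log\frac{Q(x,x',y)}{W(y|x)}+\mu\log\frac{V(x,y)}{V'(x',y)}+\nu\log Q_{XX'}(x,x')=\alpha(x)+\alpha'(x').
\]
Moreover, $\nu=0$ unless $I_Q(X;X')=S$. Equivalently, $Q(x,x',y)=u_y(x)C(x,x')v_y(x')$, where
\[
u_y(x)=W(y|x)V(x,y)^{-\mu},\qquad C(x,x')=e^{\alpha(x)+\alpha'(x')}Q_{XX'}(x,x')^{-\nu},
\]
and $v_y(x')$ equals $V'(x',y)^\mu$ on the support of $V'$ and $0$ off it. If $\nu$ were $0$, then $J(Q)$ would vanish. So $\nu>0$ and $I_Q(X;X')=S$. Summing over $x'$ and over $x$, with products and powers of vectors taken entrywise, gives
\begin{align}\label{column}
W(y|\cdot)=u_y^{1+\mu}(Cv_y)^\mu,\qquad\text{and}\qquad v_y^{1-\mu}=(C^{\mathsf T}u_y)^\mu\ \text{ if $v_y$ is positive}.
\end{align}

Next consider the perturbations of $Q$ that preserve $V'$ and $Q_X$. By \eqref{mutual}, none of them has $dh<0$, $dI(V)>0$ and $dI_Q(X;X')<0$ together. By Gordan's theorem of the alternative, there are $\lambda_0,\lambda_1,\lambda_2\ge0$, not all zero, such that on all these perturbations,
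\begin{align}\label{gordan}
\lambda_0\,dh-\lambda_1\,dI(V)+\lambda_2\,dI_Q(X;X')=0.
\end{align}
Evaluate this along the degradation \eqref{degrade}. There $dI(V)<0$, $dI_Q(X;X')<0$ and $dh=dI(V)+dJ$. Also $J(Q_t)=D(Q_t\|Q_1)-D(V_t\|V_1)$, so data processing gives
\[
dJ=-J(Q)-[D(Q_1\|Q)-D(V_1\|V)]<0.
\]
Thus \eqref{gordan} reads $(\lambda_1-\lambda_0)\,dI(V)=\lambda_0\,dJ+\lambda_2\,dI_Q(X;X')$, with three negative derivatives. As the multipliers are not all zero, this forces $\lambda_1>\lambda_0$.

In coordinates, \eqref{gordan} says that on the support of $Q$,
\[
\lambda_0\log Q(x,x',y)-\lambda_1\log V(x,y)+\lambda_2\log Q_{XX'}(x,x')
\]
is a function of $x$ plus a function of $(x',y)$. Substitute the factorization of $Q$, the identity $V(\cdot,y)=u_y\,(Cv_y)$, and the expression for $Q_{XX'}$ in terms of $C$. For any $x'$ with $v_y(x')>0$, we obtain
\begin{align}\label{u}
u_y\propto A\;C(\cdot,x')^\beta\,(Cv_y)^{-\gamma},\qquad\beta=\frac{\lambda_0-\lambda_2/\nu}{\lambda_1-\lambda_0},\qquad\gamma=\frac{\lambda_1}{\lambda_1-\lambda_0}>0.
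\end{align}
The positive vector $A$ depends on neither $y$ nor $x'$.

\paragraph{Step 4: all columns of $W$ lie in one thin set.}
Let $d=|\calX|$, and let $\Sigma$ be the probability simplex in $\mathbb{R}^d$. Let $\omega=(C,A,\beta,\gamma,\mu)$ range over all values with $C,A,\gamma$ positive, $\beta$ real and $\mu\ge0$. This is a set of dimension $d^2+d+3$.

Let $H_\omega\subset\Sigma$ consist of the normalizations of the vectors $u^{1+\mu}(Cv)^\mu$, where
\[
v\in\Sigma,\qquad x'\in\calX,\qquad u=A\,C(\cdot,x')^\beta(Cv)^{-\gamma},
\]
and where either $v$ has a zero entry or $v^{1-\mu}\propto(C^{\mathsf T}u)^\mu$. By \eqref{column} and \eqref{u}, all the normalized columns of $W$ belong to $H_\omega$ for a single $\omega$.

Each $H_\omega$ is null in $\Sigma$. To see this, fix $x'$. The resulting point of $H_\omega$ is a smooth function of the direction of $Cv$, so it suffices to show that these directions form a null set. This is clear if $C$ is singular, and for those $v$ that have a zero entry. Let $C$ be invertible and $v$ positive.
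\begin{itemize}
\item If $\mu=1$, then $C^{\mathsf T}u\propto(1,\dots,1)$ determines the direction of $u$, and hence that of $Cv$.
\item If $\mu\ne1$, the proportionality is a real--analytic condition on $v$. It fails near the boundary of $\Sigma$, since the ratios between entries of $C^{\mathsf T}u$ are bounded and those of $v^{1-\mu}$ are not. Its solutions therefore form a null set.
\end{itemize}

\paragraph{Step 5: counting dimensions.}
The family $\{H_\omega\}$ is definable in the real field with exponentiation, which is o--minimal by Wilkie's theorem \cite{Wilkie}. We use three standard facts about sets definable in such a structure \cite[Chapters 3 and 4]{vdD}:
\begin{itemize}
\item A definable subset of $\mathbb{R}^m$ is null if and only if its dimension is below $m$.
\item A definable family with a base of dimension at most $a$ and fibers of dimension at most $b$ has dimension at most $a+b$.
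\item Projections do not increase dimension.
\end{itemize}
Hence $\dim H_\omega\le d-2$, and $\mathcal{Z}=\bigcup_\omega H_\omega^{|\calY|}$ has dimension at most
\[
d^2+d+3+|\calY|(d-2)<|\calY|(d-1).
\]
So $\mathcal{Z}$ is null in $\Sigma^{|\calY|}$.

Let $\mathcal{N}$ be the set of positive channels whose tuple of normalized columns lies in $\mathcal{Z}$. Almost every channel has rank $d$. At such a channel, the map to the normalized columns is a submersion, since any small change in the column directions can be compensated by rescaling the columns to restore the row sums. Therefore $\mathcal{N}$ is null. It depends only on the alphabets, and it contains $W$. \qed

\end{document}
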